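\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\intuition}[1]{\par\noindent\textit{Intuition.} #1\par}

\begin{document}
\title{One Heavy Point: Counterexamples by Hand for\\ Benjamini--Hochberg on Weighted Conformal p-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under covariate shift, test units are often selected by running the Benjamini--Hochberg (BH) procedure on weighted
conformal p-values. Lim (2026) showed that this can push the false discovery rate (FDR) above its level $q$, both when all
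units are null and in a selection problem at $q=1/10$, where the FDR is $1.136\,q$. The two counterexamples were verified
by computer, the second by summing $91{,}881$ rational terms. We prove the same theorem by hand, with the same sample sizes,
levels and FDR values. Both parts come from one model on four covariate values and from one effect: removing a single
heavily weighted calibration point lets other test units be rejected. When all units are null we obtain an exact formula
for the excess, and with it a counterexample for every calibration size $n\ge2$, every number of tests $m\ge2$ and every
$q\in(0,1)$. In selection, a page of binomial estimates gives $\FDR>1.14\,q$.
\end{abstract}

\section{Introduction}

A conformal p-value records how much of a calibration sample scores below a test point. When the test covariates follow a
different law from the calibration covariates, each point is counted with its likelihood-ratio weight
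\citep{tibshirani2019,jin2026}. Each p-value is then valid by itself. Does the Benjamini--Hochberg (BH) procedure
\citep{bh1995}, applied to $m$ of them that share $n$ calibration points, keep the false discovery rate (FDR) at its level
$q$?

\citet{jin2026} raised this question, and \citet[Theorem~5]{lim2026} answered it in the negative. That theorem has two
parts. With $(n,m,q)=(5,2,4/5)$ and all units null, the FDR can equal $0.8002083\ldots$. With $(n,m,q)=(80,8,1/10)$ in
strict selection, it can equal $1.1358489\ldots\times q$. The second part is what shows that the failure can be sizeable at
a level used in practice. Its proof runs a dynamic programme for each of $91{,}881$ calibration count vectors, and ends in a
fraction with a $569$-digit numerator.

\paragraph{Contributions.} We prove both parts without enumeration and without a computer (Theorem~\ref{thm:main}).
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=2pt]
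\item \emph{The global null.} An identity expresses $\FDR-q$ through the effect of swapping one calibration point
(Proposition~\ref{prop:swap}). It yields the first part, and also a counterexample at every $n\ge2$, $m\ge2$ and $q\in(0,1)$
(Proposition~\ref{prop:null}).
\item \emph{Selection.} Adding one non-null covariate value to the same model gives $\FDR>1.14\,q$ at $(80,8,1/10)$
(Proposition~\ref{prop:select}). The law of the BH rejection count is never computed.
\end{enumerate}
Our configurations differ from Lim's and have larger FDRs. The exact values in Lim's theorem then follow by continuity.

\paragraph{Mechanism and technique.} We pool one test unit with the calibration sample and lay the weights of the pool end to
end, in order of score. The test unit's p-value is a uniform position on this segment. We choose the weights so that at most
two blocks of null points meet the first fraction $q$ of it. The FDR then depends only on the lengths of these blocks and on
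how many other units BH rejects when a point is taken from one block or the other.

\paragraph{Outline.} Section~\ref{sec:setting} introduces the model and two standard identities, and Section~\ref{sec:main}
states the theorem. Sections~\ref{sec:null} and~\ref{sec:select} give the two constructions, and Section~\ref{sec:open} lists
what they leave open. The appendices contain complete proofs, which use no result of the papers cited.

\subsection{Related work}

\paragraph{Conformal p-values and BH.} With equal weights BH is valid \citep{bates2023,jin2023}; in outlier detection this
follows from the positive dependence condition of \citet{by2001}. \citet{jin2026} show that unequal weights can violate that
condition, and give a modified procedure with finite-sample control.

\paragraph{Earlier counterexamples.} Besides the two certified instances, \citet[Theorem~16]{lim2026} obtains global-null
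counterexamples for all $m\ge2$ and $q$ through a Poisson limit, for sufficiently large but unspecified $n$.
\citet[Example~1]{li2026} give a three-point global-null example with $(n,m,q)=(1,2,9/10)$ and $\FDR=q+7/31740$. It can be
checked by hand, and for the bare claim that some configuration has $\FDR>q$ it is shorter than our argument. It does not
give either part of Lim's theorem; in particular it has no non-null units, and its relative excess is below $0.03\%$. We know
of no earlier proof of the full theorem other than Lim's.

\paragraph{Ideas taken from elsewhere.} Our ordering of cells, with a very light cell below a heavy cell and non-null
``decoys'' above both, is that of Lim's second instance. Placing further nulls above the decoys' threshold follows the
saturation condition of \citet[Lemma~8]{lim2026}. Lemma~\ref{lem:loo} is the usual leave-one-out argument
\citep{by2001,ferreira2006}. Lemma~\ref{lem:blocks} is a finite form of weighted exchangeability \citep{tibshirani2019},
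with the tiling picture used in \citet[Lemma~1]{lim2026}. Bounding an expected minimum by two moments goes back to
\citet{scarf1958}. What we add is the swap identity, the use of this ordering under the global null, and the estimates that
replace the enumeration.

\section{Setting and two identities}\label{sec:setting}

\paragraph{Data and p-values.} The calibration pairs $(X_i,Y_i)_{i\le n}$ have law $P$. The test pairs
$(X_{n+j},Y_{n+j})_{j\le m}$ have law $Q$, where $dQ/dP=w(x)/Z$ and $Z:=\E_Pw$. The variables $U_j$ are uniform on $[0,1]$,
and all these pairs and variables are independent. Unit $j$ is null when $Y_{n+j}\le c_{n+j}$. Given a score $V(x,y)$ that is
non-decreasing in $y$, put $V_i:=V(X_i,Y_i)$, $\hat V_j:=V(X_{n+j},c_{n+j})$ and
\begin{equation}\label{eq:p}
p_j:=\frac{\sum_{i\le n}w(X_i)\one\{V_i<\hat V_j\}+U_j\big(w(X_{n+j})+\sum_{i\le n}w(X_i)\one\{V_i=\hat V_j\}\big)}
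{w(X_{n+j})+\sum_{i\le n}w(X_i)} .
\end{equation}
Let $t_k:=qk/m$, and call $k\in\{0,\dots,m\}$ \emph{feasible} if at least $k$ p-values are $\le t_k$. BH rejects the units
with $p_j\le t_k$ for the largest feasible $k$. The FDP is the fraction of rejected units that are null ($0$ if there are no
rejections), and $\FDR:=\E\,\FDP$. The \emph{global null} is the case in which all units are null, and \emph{strict
selection} is the case $c\perp Y\mid X$.

\paragraph{Four cells.} Throughout, $X\in\{1,2,3,4\}$ with $P(X=x)=\pi_x$, all thresholds equal $0$, and $V(x,y)=v_x+y$:
\begin{center}
\begin{tabular}{@{}lcccc@{}}\toprule
cell $x$ & $1$ (dust) & $2$ (heavy) & $3$ (filler) & $4$ (decoy)\\\midrule
weight $w_x$ & $\eps$ & $W$ & $1$ & $1$\\
outcome $Y$ & $0$ & $0$ & $0$ & $1$\\
score as a test unit, $v_x$ & $1$ & $2$ & $3$ & $5/2$\\
score as a calibration point & $1$ & $2$ & $3$ & $7/2$\\\bottomrule
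\end{tabular}
\end{center}
Only decoys are non-null. The thresholds are constant and the score is monotone, so this is strict selection under the
assumptions of \citet{jin2026} and \citet{lim2026}. We always take $0<\eps\le1\le W$ with
\begin{equation}\label{eq:W}
\frac{W}{W+n}\ge q .
\end{equation}
Let $D$ be the vector of cell counts in the calibration sample. We write $\PP_d$ and $\E_d$ when these counts are fixed at
$d$, and $F_d(t):=\PP_d(p_1\le t)$. Under $\PP_d$ the pairs $(X_{n+j},p_j)$ are i.i.d.

\begin{lemma}[Leave one out]\label{lem:loo}
For any $p_1,\dots,p_m\in[0,1]$, let $R\ge1$ be the number of BH rejections for $(0,p_2,\dots,p_m)$. Applied to
$(p_1,\dots,p_m)$, BH rejects unit $1$ if and only if $p_1\le t_R$, and in that case it makes exactly $R$ rejections.
\end{lemma}

\paragraph{Blocks.} For a count vector $\nu$ of $n+1$ points, let $S:=\sum_xw_x\nu_x$. Cut $[0,S]$ into consecutive
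\emph{blocks} $I_1,\dots,I_4$ of lengths $|I_x|=w_x\nu_x$, and write $a:=\eps\nu_1$ for the length of the dust block. With
$e_x$ the $x$th unit vector, define
\[
C_x(\nu):=\E_{\nu-e_x}\Big[\frac mR\,\big|I_x\cap[0,t_RS]\big|\Big]\qquad(x\le3),
\]
and $C_x(\nu):=0$ if $\nu_x=0$. Let $N$ be multinomial with parameters $n+1$ and $\pi$. In expectations over $N$, the
quantities $S$, $a$ and $I_x$ are evaluated at $\nu=N$; for example, $\E S=(n+1)Z$.

\begin{lemma}[Block formula]\label{lem:blocks}
If $x\le3$ and $\nu_x\ge1$, then for $t\in[0,1]$,
\begin{equation}\label{eq:tile}
(n+1)Z\;\PP(D=\nu-e_x,\ X_{n+1}=x,\ p_1\le t)=\PP(N=\nu)\,\big|I_x\cap[0,tS]\big| .
\end{equation}
Consequently, for any set $A$ of calibration count vectors,
\begin{equation}\label{eq:fdr}
(n+1)Z\;\E[\FDP;\,D\in A]=\E\sum_{x\le3}C_x(N)\,\one\{N-e_x\in A\}.
\end{equation}
\end{lemma}

\intuition{The test unit sits at a uniform position in $[0,S]$, and the rest of the pool is the calibration sample. If the
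null blocks cover $[0,qS]$ and the law of $R$ does not depend on which point is removed, the $C_x$ add up to $qS$, which
corresponds to $\FDR=q$.}

\section{Counterexamples and their common mechanism}\label{sec:main}

\begin{theorem}[No finite-sample control]\label{thm:main}
The following hold under the assumptions of \citet{jin2026}, with bounded positive weights.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For all $n\ge2$, $m\ge2$ and $q\in(0,1)$, some global-null configuration has $\FDR>q$. For $n=5$, $m=2$ and $q=4/5$,
every number in $[0.8,\,0.80021]$ is the FDR of a global-null configuration.
\item For $n=80$, $m=8$ and $q=1/10$, every number in $[q,\,1.14\,q]$ is the FDR of a strict-selection configuration in which
$Y\mid X$ is non-degenerate on the cells of weight $1$ and deterministic on the other two.
\end{enumerate}
\end{theorem}

The two intervals contain $393728107849/492032000000=0.8002083\ldots$ and $1.1358489\ldots\times q$ respectively, so this
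gives both parts of \citet[Theorem~5]{lim2026}.

\paragraph{The mechanism.} By \eqref{eq:W}, a single heavy calibration point lifts the p-values of all fillers and decoys to
at least $q$. Consider a pool with exactly one heavy point, whose dust block has length about $t_1S$. If the test unit is
dust, the heavy point remains in the calibration sample. The unit is then typically rejected alone, and counts in full
towards the FDP. If the test unit is the heavy point, its p-value is larger, but the other p-values are now free to fall, and
they raise the BH threshold for it. So $R$ is small where a small denominator increases the FDP, and large where a large
threshold does.

\section{Global null: an exact formula for the excess}\label{sec:null}

Take $\pi_4=0$. Let $d'$ be the count vector obtained from $d$ by turning a lowest-scoring non-dust point into dust, with
$d'=d$ if all points are dust. Put $\rho(d):=\E_d[1/R]$.

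\begin{proposition}[Swap identity]\label{prop:swap}
If $\pi_4=0$ and $n\eps\le t_1$, then
\[
\FDR-q=\frac{m\eps\pi_1}{Z}\;\E\big[\rho(D)-\rho(D')\big].
\]
\end{proposition}

\begin{proposition}[The excess is positive]\label{prop:null}
Let $\pi=(0.34,\,0.06,\,0.6,\,0)$. For all $n\ge2$, $m\ge2$, $q\in(0,1)$ and $W\ge1$ satisfying \eqref{eq:W}, we have $\FDR>q$
once $\eps$ is small enough. For $(n,m,q)=(5,2,4/5)$, $\eps=1/20$ and $W=20$, we have $\FDR>0.80021$.
\end{proposition}

\intuition{Dust weighs almost nothing, so the swap nearly amounts to deleting a calibration point. Deleting the only heavy
point frees all the fillers, whereas deleting a filler raises the heavy units' p-values only slightly. On average $1/R$
falls.}

\section{Non-null selection: an excess above $14\%$}\label{sec:select}

Under the global null at a small level, few freed units fall below $q$. Freed decoys almost all do, so they make the same
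effect much larger.

\begin{proposition}[Decoys]\label{prop:select}
For $(n,m,q)=(80,8,1/10)$, $\pi=(20,1,8,52)/81$, $\eps=1/20$ and $W=9$, we have $\FDR>1.14\,q$.
\end{proposition}

\intuition{An average pool has one heavy point and blocks of lengths $1$, $9$, $8$ and $52$. The dust roughly fills
$[0,t_1S]$, and the heavy point covers the rest of $[0,qS]$. In pools with no heavy point the fillers take its place, so
little is lost there.}

\section{Discussion and open problems}\label{sec:open}

\paragraph{The weights.} The ratio of the largest to the smallest weight is $400$ and $180$ in our two numerical instances,
against $50$ and $137$ in Lim's. We have not tried to minimise it. The bounds of \citet{lim2026} on the excess as a function
of this ratio are separate results, which we do not reprove.

\paragraph{One calibration point.} Proposition~\ref{prop:null} needs $n\ge2$, while the example of \citet{li2026} has $n=1$
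and a large level. We do not know the full set of levels at which BH can fail when $n=1$.

\appendix

\section{Proofs of the two identities}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $k$ be the largest feasible index. BH makes exactly $k$ rejections, since otherwise $k+1$ would be feasible. Lowering
$p_1$ to $0$ preserves feasibility, so $k\le R$. Hence if unit $1$ is rejected, then $p_1\le t_k\le t_R$. Conversely, if
$p_1\le t_R$, then $R$ is feasible for $(p_1,\dots,p_m)$, so $k=R$ and unit $1$ is rejected.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
The multinomial formula gives
\begin{equation}\label{eq:mult}
(n+1)\,\pi_x\,\PP(D=\nu-e_x)=\nu_x\,\PP(N=\nu).
\end{equation}
Since $\PP(X_{n+1}=x)=\pi_xw_x/Z$, the event $\{D=\nu-e_x,\ X_{n+1}=x\}$ has probability $\PP(N=\nu)\,|I_x|/((n+1)Z)$. On this
event $Sp_1$ is uniform on $I_x$, by \eqref{eq:p}. This proves \eqref{eq:tile}. Given $D$, the count $R$ is independent of
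$(X_{n+1},p_1)$. So Lemma~\ref{lem:loo} and the symmetry of the test units give
\[
\E[\FDP;\,D\in A]=\sum_{d\in A}\sum_{x\le3}\sum_{k=1}^m\frac mk\,\PP_d(R=k)\,\PP(D=d,\ X_{n+1}=x,\ p_1\le t_k).
\]
Applying \eqref{eq:tile} with $\nu=d+e_x$ gives \eqref{eq:fdr}.
\end{proof}

\section{Proofs for the global null}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
Suppose $\nu$ is not all dust, and let $x\in\{2,3\}$ be its lowest occupied non-dust cell. Then $S\ge1$ and
$a\le n\eps\le t_1S$. The block $I_x$ starts at $a$ and reaches at least $qS$: by \eqref{eq:W} if $x=2$, and because it ends
at $S$ if $x=3$. So only $I_1$ and $I_x$ contribute, with lengths $a$ and $t_RS-a$. Since $mt_R/R=q$, and
$\nu-e_x=(\nu-e_1)'$ when $\nu_1\ge1$,
\[
C_1(\nu)+C_2(\nu)+C_3(\nu)=qS+ma\big[\rho(\nu-e_1)-\rho((\nu-e_1)')\big],
\]
where the last term is absent if $\nu_1=0$. If $\nu$ is all dust, both sides equal $qS$. Now apply \eqref{eq:fdr}, using
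$\E S=(n+1)Z$ and, from \eqref{eq:mult}, $a\,\PP(N=\nu)=(n+1)\eps\pi_1\PP(D=\nu-e_1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Assume $n\eps\le t_1$, and let $d$ consist of $\ell$ dust points, $h$ heavy points and $f$ fillers.

\emph{Step 1 (the law of a test p-value).} For $t_1\le t\le q$, \eqref{eq:p} and \eqref{eq:W} show that a dust, heavy or filler
test unit has $p\le t$ with probability, respectively,
\[
1-(1-t)\one\{\ell=n\},\qquad t+\frac{tf-(1-t)\eps\ell}{W(h+1)},\qquad \one\{h=0\}\Big(t-\frac{(1-t)\eps\ell}{f+1}\Big).
\]
Weighting these by $\eps\pi_1$, $W\pi_2$ and $\pi_3$ gives
\begin{equation}\label{eq:F}
ZF_d(t)=t\big(W\pi_2+s(d)\big)+\eps\pi_1-(1-t)\,\eps\,r(d),\qquad s(d):=\frac{\pi_2f}{h+1}+\pi_3\one\{h=0\},
\end{equation}
with a remainder satisfying $0\le r(d)\le\pi_1+n(\pi_2+\pi_3)$.

\emph{Step 2 (the swap raises $s$ on average).} The difference $s(d')-s(d)$ is at least $-\pi_2$ if $h=0$, at least $\pi_3$ if
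$h=1$, and at least $0$ if $h\ge2$. The heavy count of $D$ is $\Bin(n,\pi_2)$, so
\[
\E[s(D')-s(D)]\ \ge\ \gamma:=\pi_2(1-\pi_2)^{n-1}\big(n\pi_3-(1-\pi_2)\big)=0.06\cdot0.94^{\,n-1}(0.6\,n-0.94).
\]
This is positive for all $n\ge2$.

\emph{Step 3 (the numerical instance).} Here $W/(W+n)=q$, $n\eps=1/4\le t_1$, $Z=1.817$, $r\le3.64$ and $\gamma>0.0965$. As
$m=2$, we have $R=2$ exactly when $p_2\le q$, so $\rho(d)=1-F_d(q)/2$. Proposition~\ref{prop:swap} and \eqref{eq:F} give
\[
\FDR-q=\frac{\eps\pi_1}{Z}\,\E\big[F_{D'}(q)-F_D(q)\big]\ \ge\ \frac{0.017}{1.817^2}\,(0.8\cdot0.0965-0.01\cdot3.64)\ >\ 0.00021 .
\]

\emph{Step 4 (general $n$, $m$ and $q$).} Suppose $p_2,\dots,p_m$ are independent with $\PP(p_j\le t_k)=\sigma t_k$ for all
$k$, and run BH on $(0,p_2,\dots,p_m)$. The quantities $\one\{j\text{ rejected}\}/R$ sum to $1$. The first equals $1/R$, and by
Lemma~\ref{lem:loo}, applied to coordinate $j$, each of the others has mean $\sigma q/m$. Hence $\E[1/R]=1-(m-1)\sigma q/m$.

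Now $\rho(d)$ is a polynomial in $F_d(t_1),\dots,F_d(t_m)$. By \eqref{eq:F}, as $\eps\to0$ these values tend to $\sigma t_k$
with $\sigma=(W\pi_2+s(d))/(W\pi_2+\pi_3)$. The law of $D$ does not depend on $\eps$, so
\[
\lim_{\eps\to0}\E[\rho(D)-\rho(D')]\ \ge\ \frac{(m-1)\,q\,\gamma}{m\,(W\pi_2+\pi_3)}\ >\ 0 .
\]
By Proposition~\ref{prop:swap}, $\FDR>q$ for all small $\eps>0$.
\end{proof}

\section{Proofs for selection and for the main theorem}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Here $(n+1)Z=70$, the test covariate has law $(1,9,8,52)/70$, and $t_k=k/80$. Put $\theta:=(80/81)^{80}>0.37$, so that
$\PP(N_2=1)=\theta$ and $\PP(N_2=0)=80\theta/81$.

\emph{Step 1 (block lengths).} Given $N_2$, the remaining points of the pool are independently dust, filler or decoy, with
probabilities $1/4$, $1/10$ and $13/20$. So for $h=0$ and $h=1$ alike, $\E[(N_1,N_3,N_4);\,N_2=h]=(20,8,52)\,\theta$. In
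particular $\E[a;\,N_2=h]=\theta$. Since $\E[qS]=7$, we also get
\[
\E[qS;\,N_2=0]=6.1\,\theta,\qquad \E[qS;\,N_2=1]=7\theta,\qquad \E[qS;\,N_2\ge2]=7-13.1\,\theta .
\]
Given $N_2=1$, the difference $8a-qS=0.495N_1-8.9$ has second moment $1+0.495^2\cdot15<2.2^2$. Given $N_2=0$, the difference
$a+N_3-qS$ is a sum of $81$ i.i.d.\ terms with values $0.045$, $0.9$ and $-0.1$. Each has mean $0.03625$ and second moment below
$0.089$, so the sum has second moment below $(81\cdot0.03625)^2+81\cdot0.089<4^2$. By $2\min(u,v)=u+v-|u-v|$ and the
Cauchy--Schwarz inequality,
\begin{align}
\E[\min(8a,\,qS);\,N_2=1]&\ \ge\ \tfrac12(8+7-2.2)\,\theta=6.4\,\theta,\label{eq:min1}\\
\E[\min(a+N_3,\,qS);\,N_2=0]&\ \ge\ \tfrac12(9+6.1-4)\,\theta=5.55\,\theta.\label{eq:min0}
\end{align}

\emph{Step 2 (calibration samples with a heavy point).} If $D_2\ge1$, fillers and decoys have p-values at least $9/89>q$. So
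$\FDP=1$ as soon as some $p_j\le t_1$. A heavy unit's p-value is uniform on an interval of length at least $18/97$, whence
\[
F:=F_D(t_1)\ \le\ \frac1{70}+\frac9{70}\cdot\frac{97}{18}\cdot\frac1{80}\ <\ 0.023 .
\]
By Bonferroni's inequality, $\E[\FDP\mid D]\ge8F-28F^2\ge0.919\cdot8F$. To average $F$, sum \eqref{eq:tile} at $t=t_1$. Pools
with $N_2=1$ contribute their dust block. Pools with $N_2\ge2$ contribute $I_1$ and $I_2$, which together cover $[0,t_1S]$.
With \eqref{eq:min1} this gives
\begin{equation}\label{eq:with}
70\,\E[\FDP;\,D_2\ge1]\ \ge\ 0.919\,\big(\E[\min(8a,qS);\,N_2=1]+\E[qS;\,N_2\ge2]\big)\ \ge\ 0.919\,(7-6.7\,\theta).
\end{equation}

\emph{Step 3 (calibration samples without one).} Let $K$ count the dust and decoy units among test units $2,\dots,8$. It is
independent of $D$ and has law $\Bin(7,53/70)$. As $53/70>3/4$,
\[
\E\,\frac8{K+1}\le\frac{70}{53}<\frac43,\qquad \PP(K\le2)\le\frac{1+21+189}{4^7}<0.013 .
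\]
If $D_2=0$ and $D_1\le31$, every dust or decoy unit has p-value at most $(31/20+1)/(31/20+50)<t_4$. If also $K\ge3$, then
$R\ge K+1\ge4$. In that case a dust unit is rejected, so the dust block contributes $8a/R\ge a$. A block $[a,b]$ contributes
\[
\frac8R\,\big|[a,b]\cap[0,t_RS]\big|\ \ge\ \frac8R\big(\min(b,t_RS)-a\big)\ \ge\ \min(b,qS)-\frac{8a}{K+1}.
\]
In all other cases we bound the contributions below by $0$. Put $\delta:=\PP(K\le2)$ if $N_1\le31$, and $\delta:=1$ otherwise.
When $N_2=1$ the heavy block ends at $a+9>qS$. Therefore
\begin{align*}
C_2(N)&\ \ge\ (1-\delta)\,qS-\tfrac43a &&\text{if }N_2=1,\\
C_1(N)+C_3(N)&\ \ge\ (1-\delta)\big(a+\min(a+N_3,\,qS)\big)-\tfrac43a &&\text{if }N_2=0 .
\end{align*}
(If a block is empty, the bound used for it is at most $0$, so it still holds.) In both lines the factor multiplying $1-\delta$ is
at most $a+qS<9$. Markov's inequality for $2^{N_1}$ gives $\PP(N_1\ge32\mid N_2)\le2^{-32}(5/4)^{81}<0.017$, so
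$\E[\delta\mid N_2]<0.03$. Thus the terms in $\delta$ cost at most $0.27\,\theta$ in each line. By \eqref{eq:fdr} and
\eqref{eq:min0},
\begin{equation}\label{eq:without}
70\,\E[\FDP;\,D_2=0]\ \ge\ \big(7-\tfrac43-0.27\big)\theta+\big(1+5.55-\tfrac43-0.27\big)\theta\ >\ 10.34\,\theta .
\end{equation}

Adding \eqref{eq:with} and \eqref{eq:without} gives $70\,\FDR>6.433+4.182\,\theta>7.98$, that is, $\FDR>0.114$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Keep the weights, the score and the thresholds fixed, and let $P$ vary over laws on $\{1,2,3,4\}\times\{0,1\}$. The FDR is a
polynomial in the probabilities of $P$ divided by $Z^m$, so it is continuous in $P$.

(i) The first claim is in Proposition~\ref{prop:null}. For the second, start from its numerical instance and move $\pi$ along a
segment to $(0,0,1,0)$. At the endpoint $\FDR=q$, by Proposition~\ref{prop:swap}. So every value in $[0.8,\,0.80021]$ occurs on
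the segment.

(ii) In Proposition~\ref{prop:select}, flip the outcome on cells $3$ and $4$ with probability $\eta\in(0,1/80)$, chosen so
small that the FDR stays above $1.14\,q$. Then move $\pi$ along a segment to $(0,0,0,1)$. At the endpoint each unit is null
with probability $\eta$, so $\FDR\le8\eta<q$. So every value in $[q,\,1.14\,q]$ occurs on the segment.
\end{proof}

\end{document}
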